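\documentclass[twocolumn,10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\F}{\mathbf{F}}
\newcommand{\Zm}{\mathbf{Z}_m}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RS}{\mathrm{RS}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\word}{word}

\begin{document}
\title{Explicit Codes Attaining the Asymptotic Singleton Bound for
Relative Generalized Hamming Weight at Every Positive Leakage Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative generalized Hamming weight (RGHW) measures partial leakage
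in linear ramp secret sharing. Matsumoto proved nonconstructively that
the Singleton bound for the $t$-th RGHW is asymptotically achievable
over every finite field when $t$ is a positive fraction of the length
$n$. We achieve it explicitly. For every fixed field $\F_q$, including
$\F_2$, we construct in deterministic polynomial time nested codes of
every large length $n$ whose RGHW, and that of their duals, is within
$o(n)$ of the bound whenever $t=\Omega(n)$. The codes come from
Reed-Solomon codes of length $q^{m(1-o(1))}$ over $\F_{q^m}$, with $m$
prime, written over $\F_q$ in arbitrary bases. It suffices that the least
prime factor of $m$ tends to infinity, and for arbitrary bases this
condition cannot be dropped. Bounded $t$ is not covered.
\end{abstract}

\section{Introduction}
A nested pair $C_2\subset C_1\subset\F_q^n$ of linear codes defines a
ramp secret sharing scheme with one symbol of $\F_q$ per share
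\cite{blakley85,chen07}. The amount of information held by a given number
of shares is governed by the relative generalized Hamming weights (RGHW)
$M_t(C_1,C_2)$ and $M_t(C_2^\perp,C_1^\perp)$ \cite{luo05,kurihara12}.
Matsumoto \cite{matsumoto14} introduced the metric
$\delta_q(\tau,R_1,R_2)$, the best asymptotic value of $M_t/n$ for codes
of rates $R_1>R_2$ and leakage rate $\tau=t/n$, and proved
\begin{equation}
\delta_q(\tau,R_1,R_2)=1+\tau-R_1\qquad(0<\tau\leq R_1-R_2).
\label{eq:metric}
\end{equation}
Geil et al.\ \cite{geil} obtained this value for a pair and its dual
simultaneously. Thus, up to $o(n)$ symbols of information, one-bit shares
perform as well as MDS codes over large fields.

Both proofs are counting arguments, and to our knowledge no explicit
family attaining (\ref{eq:metric}) for all $\tau>0$ was known over any
fixed field. For square $q$, algebraic geometry codes are known to attain
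it only when $\tau$ exceeds a constant of order $1/\sqrt q$
\cite{tsfasman95,geil}. Explicit linear codes for the closely related
problem of list decoding from erasures also stay a constant away from
the optimum \cite{guruswami03,ding14}. Explicit binary schemes of optimal
rate exist in other models \cite{cheraghchi12,lin19}. They have stronger
secrecy, but they are not linear and do not give bounds on RGHW. For the
minimum distance, codes on the binary Gilbert-Varshamov bound were recently
constructed in subexponential time, and polynomial time remains open
\cite{yuan26}.

In this paper we show that (\ref{eq:metric}) is attained by the classical
polynomial ramp scheme, provided that it is run over an extension
$\F_{q^m}$ of prime degree, has nearly full length, and has each share
split into $m$ symbols of $\F_q$. Theorem \ref{th:main} states that such
a Reed-Solomon code meets \emph{every} product of $\F_q$-subspaces of
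$\F_{q^m}$ in nearly the smallest dimension that linear algebra allows.
Corollary \ref{cor:explicit} deduces explicit codes attaining
(\ref{eq:metric}) for every $q$, and Corollary \ref{cor:leak} treats an
adversary who reads arbitrary $\F_q$-linear functions of the individual
shares. Proposition \ref{prop:sub} shows that Theorem \ref{th:main} fails
when $m$ has a bounded prime factor. Our error term is $o(n)$ with a very
slow decay, so we obtain nothing for bounded $t$.

The proof compares leading terms of products of polynomials, as in the
Feng-Rao bound \cite{feng93}. The trace from $\F_{q^m}$ adds $m-1$ conjugate
products that could cancel a leading term. We control them through the
$q$-ary digits of the exponents and Bourgain's sharp threshold theorem.
Sharp thresholds were used for \emph{random} erasures by Kudekar et al.\
\cite{kudekar17}. Here the erasures are adversarial, and the randomness
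comes from the digits.

\section{Preliminaries}
Dimensions are over $\F_q$ unless stated otherwise. For
$I\subseteq\{1,\ldots,n\}$ let $V_I\subseteq\F_q^n$ consist of the vectors
that vanish outside $I$. For $1\leq t\leq\dim C_1-\dim C_2$, the RGHW
$M_t(C_1,C_2)$ is the least $|I|$ such that
\[
\dim(C_1\cap V_I)-\dim(C_2\cap V_I)\geq t.
\]
It obeys the Singleton bound $M_t(C_1,C_2)\leq n-\dim C_1+t$ \cite{luo05}.

\begin{definition}
The \emph{defect} of two subspaces $C,U$ of an $n$-dimensional space is
\[
\df(C,U)=\dim(C\cap U)-\max\{0,\dim C+\dim U-n\}.
\]
\end{definition}
For any nondegenerate symmetric bilinear form we have
$\dim(C^\perp\cap U^\perp)=\dim(C\cap U)-(\dim C+\dim U-n)$. Hence
\begin{equation}
\df(C,U)=\min\{\dim(C\cap U),\ \dim(C^\perp\cap U^\perp)\}.
\label{eq:def}
\end{equation}

We shall use three known results. For a function $g$ of independent
random variables $z_1,\ldots,z_r$, the \emph{total influence} is
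$\sum_i\Ex[\Var_{z_i}g]$.

\begin{proposition}[Bourgain]\label{prop:bourgain}
For all $B,v>0$ there is a positive integer $c=c(B,v)$ with the following
property. Let $\Sigma$ be any finite probability space with full support,
and let $g:\Sigma^r\rightarrow\{0,1\}$ have total influence at most $B$ and
variance at least $v$. Then there are $S\subseteq\{1,\ldots,r\}$ with
$|S|\leq c$ and $y\in\Sigma^S$ such that
\[
\bigl|\Ex[g\mid z_S=y]-\Ex[g]\bigr|\geq 1/c.
\]
\end{proposition}
\begin{IEEEproof}
This is a weak form of the theorem in the appendix of \cite{friedgut99};
see \cite[Section 10.5]{odonnell14} for general product spaces. For
arbitrary $v$, let $f=2g-1$ have the orthogonal decomposition
$\sum_S f^{=S}$. By \cite[Theorem 10.47]{odonnell14}, one can assign to each
$z$ a family $\mathcal{F}_z$ of sets, whose number and sizes are bounded in
terms of $B$ and $v$, so that
$\Ex\sum_{S\notin\mathcal{F}_z}f^{=S}(z)^2\leq 2v$.
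Since $\Var f\geq4v$, there are $z$ and a nonempty $S$ of bounded size for
which $|f^{=S}(z)|$ is bounded below in terms of $B$ and $v$. Now use
$f^{=S}(z)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}
(\Ex[f\mid z_{S'}]-\Ex[f])$.
\end{IEEEproof}
It is important below that $c$ depends on neither $\Sigma$ nor $r$.

\begin{proposition}[Sunflower lemma]\label{prop:sun}\cite{erdos60}
For all $\kappa,h$ there is $L=L(\kappa,h)$ such that any sequence of $L$
sets of size at most $\kappa$, repetitions allowed, has $h+1$ terms whose
pairwise intersections are all equal.
\end{proposition}

\begin{proposition}[Dirichlet]\label{prop:dir}
Given at most $\kappa$ real numbers $\alpha_i$ and a positive integer $H$,
there is an integer $1\leq v\leq H^\kappa$ such that every $v\alpha_i$ is
within $1/H$ of an integer.
\end{proposition}

\section{Explicit Codes for RGHW}
Let $Q=q^m$, $\Omega\subseteq\F_Q$ and $N=|\Omega|$. For $0\leq k\leq N$ put
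\[
\RS_k=\{(f(x))_{x\in\Omega}\mid f\in\F_Q[X],\ \deg f<k\}.
\]
We regard it as a subspace of dimension $mk$ in the $\F_q$-space
$\F_Q^\Omega$ of dimension $mN$. Let $\Tr$ be the trace from $\F_Q$ to
$\F_q$, and let $\Pi=\prod_{y\in\F_Q\setminus\Omega}(X-y)$. With respect to the
form $\sum_{x\in\Omega}\Tr(c_xc'_x)$ we have
\begin{equation}
\RS_k^\perp=\{(\Pi(x)f(x))_{x\in\Omega}\mid\deg f<N-k\}.
\label{eq:dual}
\end{equation}
Indeed, the dimensions agree, and a polynomial of degree at most $Q-2$
sums to zero over $\F_Q$. The following is our main result. It is proved
in Section \ref{sec:proof}.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there is an integer $D$, depending only on
$\varepsilon$, with the following property. Let $q$ be any prime power, let
$m>1$ have all its prime factors larger than $D$, and let
$N\geq Q^{1-1/D}$. Then for every $k$ and every product
$U=\prod_{x\in\Omega}U_x$ of $\F_q$-subspaces $U_x\subseteq\F_Q$,
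\[
\df(\RS_k,U)\leq\varepsilon mN.
\]
\end{theorem}

\begin{corollary}\label{cor:explicit}
Fix a prime power $q$. There are numbers $\varepsilon_n\rightarrow0$ and a
deterministic algorithm that, for every large $n$, constructs in time
polynomial in $n$ a chain $C^{(0)}\subset\cdots\subset C^{(n)}=\F_q^n$ with
$\dim C^{(j)}=j$ and
\begin{equation}
\df(C^{(j)},V_I)\leq\varepsilon_nn\quad\textrm{for all $j$ and $I$}.
\label{eq:chain}
\end{equation}
If $C_1=C^{(k_1)}$, $C_2=C^{(k_2)}$ and $\varepsilon_nn<t\leq k_1-k_2$, then
\begin{align}
M_t(C_1,C_2)&\geq n-k_1+t-\varepsilon_nn,\label{eq:primal}\\
M_t(C_2^\perp,C_1^\perp)&\geq k_2+t-\varepsilon_nn.\label{eq:dualrghw}
\end{align}
In particular these codes attain (\ref{eq:metric}) for all
$0\leq R_2<R_1\leq1$ and $0<\tau\leq R_1-R_2$.
\end{corollary}
\begin{IEEEproof}
Let $m$ be the least prime with $q^m\geq n$, and let
$N=\lfloor n/m\rfloor$. By the prime number theorem
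$m=(1+o(1))\log_qn$. Hence $N=Q^{1-o(1)}$, and $\F_Q$ can be built in
polynomial time by exhaustive search for an irreducible polynomial.
Take any $\Omega$ of size $N$ and any $\F_q$-basis of $\F_Q$ at each
$x\in\Omega$. Let $C^{(mk)}$ be $\RS_k$ written in these bases and padded
with $n-mN<m$ zeros. Refine this chain arbitrarily to a complete one.

On the first $mN$ coordinates each $V_I$ is a product of $\F_q$-subspaces.
Given $\varepsilon>0$, Theorem \ref{th:main} with $k=\lfloor j/m\rfloor$
shows for all large $n$ that
\begin{align*}
\dim(C^{(j)}\cap V_I)&\leq m+\max\{0,mk+|I|-mN\}+\varepsilon n\\
&\leq\max\{0,j+|I|-n\}+2m+\varepsilon n.
\end{align*}
This proves (\ref{eq:chain}). If $\dim(C_1\cap V_I)\geq t>\varepsilon_nn$,
then (\ref{eq:chain}) forces $k_1+|I|-n+\varepsilon_nn\geq t$, which gives
(\ref{eq:primal}). By (\ref{eq:def}) the dual codes also satisfy
(\ref{eq:chain}), and (\ref{eq:dualrghw}) follows in the same way.
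\end{IEEEproof}

In the secret sharing scheme the share vector $c$ is uniform in $C_1$ and
the secret is $c+C_2$. Suppose that an adversary sees the image of $c$ under
a linear map with kernel $U$ and rank $\lambda$. The rank of this map on
$C_i$ is $\min\{\lambda,\dim C_i\}-\df(C_i,U)$. The mutual information
between the secret and the observation, in units of $\log_2q$ bits, is the
difference of these two ranks. Therefore, for the codes of Corollary
\ref{cor:explicit}, \emph{every} set $I$ of shares holds
\[
\min\{|I|,k_1\}-\min\{|I|,k_2\}
\]
units of information, up to an error $\varepsilon_nn$. Theorem
\ref{th:main} gives the following as well.

\begin{corollary}\label{cor:leak}
Under the hypotheses of Theorem \ref{th:main}, share a secret with the pair
$\RS_{k_2}\subset\RS_{k_1}$. Let an adversary apply a fixed $\F_q$-linear
map to each share in $\F_Q$, with ranks summing to $\lambda$. The
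information obtained differs from
$\min\{\lambda,mk_1\}-\min\{\lambda,mk_2\}$ by at most $\varepsilon mN$ units.
\end{corollary}

By contrast, for full length and $k\leq Q(1-1/q)$, one symbol of $\F_q$
from each of the other positions reveals a whole symbol of $\RS_k$
\cite{guruswami17}. Corollary \ref{cor:leak} shows that in large prime
degree such attacks give only a vanishing advantage in rate.

\begin{remark}
By (\ref{eq:chain}), the code $C^{(j)}$ is list decodable from any $n-j$
erasures with list size $q^{o(n)}$. Open Problem 2 of \cite{ding14} asks
for polynomial list size, which we do not achieve.
\end{remark}

Subfield subcodes are a familiar obstruction for Reed-Solomon codes
\cite{guruswami06}. They show that the hypothesis on $m$ is needed.

\begin{proposition}\label{prop:sub}
Fix $q$, $d\geq2$ and $0<R<1$. Let $m\rightarrow\infty$ through multiples of
$d$, and let $\Omega=\F_Q$, $k=\lfloor RQ\rfloor$ and $Q_0=q^{m/d}$. If
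$U_x=\F_{Q_0}$ for all $x$, then
\[
\df(\RS_k,U)\geq\bigl(\min\{R,1-R\}^d/d-o(1)\bigr)\,mN.
\]
\end{proposition}
\begin{IEEEproof}
Let $a=\lfloor k/Q_0^{d-1}\rfloor$. Consider the functions $x^e$ with
$0\leq e<Q$ for which all $d$ digits of $e$ in base $Q_0$ are less than $a$.
Their $\F_Q$-span lies in $\RS_k$ and is stable under $f\mapsto f^{Q_0}$,
which rotates the digits. By Galois descent it has a basis of
$\F_{Q_0}$-valued functions. Hence
\[
\dim(\RS_k\cap U)\geq a^dm/d=(R^d/d-o(1))\,mN.
\]
If $\omega\neq0$ has trace zero over $\F_{Q_0}$, then
$\omega U\subseteq U^\perp$. The same argument for $\RS_k^\perp=\RS_{Q-k}$
thus gives the same bound for $\dim(\RS_k^\perp\cap U^\perp)$, with $1-R$ in
place of $R$. Apply (\ref{eq:def}).
\end{IEEEproof}
In a basis of $\F_Q$ extending one of $\F_{Q_0}$, this $U$ is of the form
$V_I$, so the obstruction already occurs for sets of shares.

\section{Asymptotic Analysis}\label{sec:proof}
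From a counterexample to Theorem \ref{th:main} we shall obtain two sets of
words, made of the digits of degrees of polynomials. Each contains many
large subcubes (Lemma \ref{lem:dense}), and yet the two sets are separated
(Lemma \ref{lem:sep}). The next lemma will make these facts incompatible.

Let $A$ be a finite set. For $w\in A^r$ and a set $Z$ of indices, let
$[w,Z]$ be the set of words that agree with $w$ outside $Z$. For
$\cE\subseteq A^r$ put
\[
\mu_\theta(\cE)=\Pr\bigl([w,Z]\subseteq\cE\bigr),
\]
where $w$ is uniform and, independently, $Z$ contains each of
$1,\ldots,r$ independently with probability $\theta$. A statement like the
following, for increasing functions on the biased Boolean cube, is due to
Hatami \cite{hatami12}.

\begin{lemma}\label{lem:boost}
For $0<\theta,\beta<1$ there is a positive integer
$\kappa=\kappa(\theta,\beta)$, independent of $A$ and $r$, with the following
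property. If $\mu_\theta(\cE)\geq\beta$, then there is a set
$S\subseteq\{1,\ldots,r\}$ with $|S|\leq\kappa$ and
\[
\Pr\bigl([w,S]\cap\cE\neq\emptyset\bigr)\geq1-\beta/4.
\]
\end{lemma}
\begin{IEEEproof}
Encode $[w,Z]$ by the pattern $z\in(A\cup\{*\})^r$ that equals $*$ on $Z$
and $w$ elsewhere. When $Z$ has density $\vartheta$, the $z_i$ are
independent and equal $*$ with probability $\vartheta$. For a set $S$ and
$y\in(A\cup\{*\})^S$, let $g_{S,y}(z)=1$ if overwriting $z_S$ by $y$ gives a
subcube contained in $\cE$, and let $g_{S,y}(z)=0$ otherwise. Replacing a
letter by $*$ never increases $g_{S,y}$. Write
$\phi_{S,y}(\vartheta)=\Ex[g_{S,y}]$.

Let $c=c(4/\theta,\beta^2/4)$ be as in Proposition \ref{prop:bourgain}, and
let $\gamma=(\theta/2)^c/(2c^2)$. Choose $S$, $y$ and
$\vartheta\in[\theta/2,\theta]$ to maximize
\begin{equation}
\phi_{S,y}(\vartheta)+4\vartheta/\theta-\gamma|S|,
\label{eq:pot}
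\end{equation}
and drop the subscripts. The choice $S=\emptyset$, $\vartheta=\theta$ gives
a value of at least $\beta+4$. Therefore $\phi(\vartheta)\geq\beta$,
$|S|\leq1/\gamma$ and $\vartheta>\theta/2$. The last inequality and
maximality give $-\phi'(\vartheta)\leq4/\theta$.

Let $z^{i\rightarrow a}$ be $z$ with $z_i$ replaced by $a$. Since
$g(z)-g(z^{i\rightarrow*})\in\{0,1\}$, for $a$ uniform in $A$ we have
\begin{align*}
\Ex[\Var_{z_i}g]&\leq\Ex[g(z)-g(z^{i\rightarrow*})]\\
&\leq\Ex[g(z^{i\rightarrow a})-g(z^{i\rightarrow*})].
\end{align*}
The sum of the last expression over $i$ is $-\phi'(\vartheta)$, by
differentiating the product measure. Hence $g$ has total influence at most
$4/\theta$.

Suppose that $\phi(\vartheta)<1-\beta/4$. Then $\Var g\geq\beta^2/4$, so
some assignment to a set $S_1$ of at most $c$ coordinates changes the mean
of $g$ by at least $1/c$. We may take $S_1$ disjoint from $S$, because $g$
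does not depend on $z_S$. If the change is a decrease, then assigning $*$
to all of $S_1$ also decreases the mean by at least $1/c$. That assignment
has probability at least $(\theta/2)^c$. In either case, therefore, some
assignment to $S_1$ increases the mean by at least $(\theta/2)^c/c$. This
exceeds $\gamma|S_1|$, contradicting the maximality of (\ref{eq:pot}).

Thus $\phi(\vartheta)\geq1-\beta/4$. Since $g(z)=1$ implies that $[w,S]$
meets $\cE$, we can take $\kappa=\lceil1/\gamma\rceil$.
\end{IEEEproof}

We now fix the constants. We may assume $\varepsilon<1$. Put
\begin{gather*}
\theta=\varepsilon/112,\qquad\beta=\varepsilon/4,\qquad
\kappa=\kappa(\theta,\beta),\\
h=\lceil4\theta^{-\kappa}\beta^{-2}\rceil,\qquad L=L(\kappa,h),\\
D_L=\lceil8/\varepsilon\rceil,\qquad
D_{j-1}=(2D_j)^{\kappa+1}\quad(1\leq j\leq L),\\
D=\lceil4D_0(2+\log_2(8/\varepsilon))\rceil.
\end{gather*}
For the rest of this section, assume that the hypotheses of Theorem
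\ref{th:main} hold and that $\df(\RS_k,U)>\varepsilon mN$. Then $0<k<N$.

Let $b$ be the least integer such that $\Delta=q^{m-b}\leq\varepsilon N/8$.
Then $1\leq b<m/D+\log_2(8/\varepsilon)+1$. Since $m>D$, we get
\begin{equation}
b\leq m/(4D_0).\label{eq:b}
\end{equation}
Define the $\F_Q$-spaces of polynomials
\begin{align*}
F&=\mathrm{span}\{X^i\mid\Delta\leq i<k-\Delta\},\\
F'&=\{\Pi f\mid\deg f<N-k\}.
\end{align*}
Each has $\F_Q$-dimension at most $N$. For $f\in F$ and $f'\in F'$,
\begin{equation}
\textrm{all exponents in $ff'$ lie in }[\Delta,\,Q-2-\Delta].
\label{eq:band}
\end{equation}
Let $W$ consist of the $f\in F$ with $f(x)\in U_x$ for all $x\in\Omega$.
Let $W'$ consist of the $f'\in F'$ with $f'(x)\in U_x^\perp$ for all
$x\in\Omega$. Restricting to $F$ costs at most $2m\Delta$ dimensions, so
(\ref{eq:def}) and (\ref{eq:dual}) give
\begin{equation}
\dim W,\ \dim W'\geq3\varepsilon mN/4.\label{eq:W}
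\end{equation}
Moreover $\Tr(f(x)f'(x))=0$ for all $f\in W$, $f'\in W'$ and $x\in\F_Q$,
as $f'$ vanishes outside $\Omega$.

Let $\cR=\F_Q[X]/(X^{Q-1}-1)$, the ring of functions
$\F_Q^*\rightarrow\F_Q$. We represent its elements by polynomials of degree
at most $Q-2$, so that $F,F'\subseteq\cR$. Index the components of $\cR^m$
by $\Zm=\mathbf{Z}/m\mathbf{Z}$. Let $K\subseteq\cR^m$ be the $\F_Q$-span of
the vectors $(f^{q^l})_{l\in\Zm}$ with $f\in W$, and define $K'$ from $W'$
in the same way. These spaces have four properties.
\begin{enumerate}
\item\label{p:dim} $\dim_{\F_Q}K=\dim W$ and $\dim_{\F_Q}K'=\dim W'$. To see
this, apply at each point of $\F_Q^*$ the isomorphism
$\F_Q\otimes_{\F_q}\F_Q\rightarrow\F_Q^m$, $a\otimes y\mapsto(ay^{q^l})_l$.
\item\label{p:comp} If $(f_l)\in K$, then $f_l$ is the $q^l$-th power of an
element of $F$. The same holds for $K'$ and $F'$.
\item\label{p:frob} The semilinear bijection $(f_l)\mapsto(f_{l-1}^q)$ fixes
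the generators, and hence preserves $K$ and $K'$.
\item\label{p:orth} For $(f_l)\in K$ and $(f'_l)\in K'$ we have
$\sum_lf_lf'_l=0$ in $\cR$. For generators this is the vanishing of the
trace, and it extends by bilinearity.
\end{enumerate}

For $T\subseteq\Zm$ let $K_T$ and $K'_T$ be the subspaces on which the
components in $T$ vanish. Define two subsets of $\{0,\ldots,N-1\}$ by
\begin{align*}
E(T)&=\{\deg f_0\mid(f_l)\in K_T,\ f_0\neq0\},\\
E'(T)&=\{Q-1-\deg f'_0\mid(f'_l)\in K'_T,\ f'_0\neq0\}.
\end{align*}
The number of degrees occurring in a space of polynomials equals its
dimension. Together with property \ref{p:frob}, this shows for every
$a\in\Zm$ that
\begin{equation}
\dim_{\F_Q}\{f_a\mid(f_l)\in K_T\}=|E(T-a)|,
\label{eq:shift}
\end{equation}
and likewise for $K'$ and $E'$.

Next we turn exponents into words. Let $r=\lfloor m/b\rfloor-1$ and
$A=\{0,\ldots,q^b-1\}$. For $0\leq e<N$ let $\word(e)\in A^r$ list the $r$
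lowest digits of $e$ in base $q^b$. Its $i$-th letter consists of the
$q$-ary digits in positions $(i-1)b,\ldots,ib-1$. Fewer than $2b$ of the $m$
digits are left unused, and $|A|^r\leq\Delta\leq N$. For
$J\subseteq\{0,1,\ldots,r\}$ put
\[
T(J)=\{ib+\rho\bmod m\mid i\in J,\ \rho\in\mathbf{Z},\ |\rho|\leq2b\}.
\]
The extra index $0$ accounts for the unused digits. For $P\subseteq\Zm$
define
\[
\cE(P)=\bigcup_{Z\subseteq\{1,\ldots,r\}}\ \
\bigcup_{e\in E(P\cup T(Z))}[\word(e),Z],
\]
and define $\cE'(P)$ from $E'$ in the same way. Both sets decrease as $P$
increases.

\begin{lemma}\label{lem:sep}
Suppose that $0\in J$ and $T(J)\subseteq P\cup P'\cup\{0\}$. Then no word of
$\cE(P)$ agrees outside $J$ with a word of $\cE'(P')$.
\end{lemma}
\begin{IEEEproof}
Otherwise there are $Z$, $Z'$, $(f_l)\in K_{P\cup T(Z)}$ and
$(f'_l)\in K'_{P'\cup T(Z')}$, with $f_0,f'_0\neq0$, such that the words of
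$e=\deg f_0$ and $e'=Q-1-\deg f'_0$ agree outside $J^+=J\cup Z\cup Z'$.
By (\ref{eq:band}) the product $f_0f'_0$ needs no reduction in $\cR$. Its
leading monomial is $X^\nu$ with $\nu\equiv e-e'\pmod{Q-1}$. We show that
$X^\nu$ occurs in no $f_lf'_l$ with $l\neq0$, which contradicts property
\ref{p:orth}.

If $l\in T(J^+)\setminus\{0\}$, then $f_l=0$ or $f'_l=0$.

Let $l\notin T(J^+)$. Write $e=\sum_{i=0}^{m-1}e_iq^i$ in base $q$, with
indices read modulo $m$, and similarly for $e'$. None of the positions
$l-b,\ldots,l-1$ belongs to a letter indexed by $J^+$. None is unused,
because $0\in J^+$. Hence $e$ and $e'$ have the same digits in these
positions, and
\[
q^{-l}\nu\equiv\sum_{i=0}^{m-1}(e_{i+l}-e'_{i+l})q^i
=\sum_{i=0}^{m-b-1}(e_{i+l}-e'_{i+l})q^i
\]
modulo $Q-1$. The last sum has absolute value less than $\Delta$. So the
residue of $q^{-l}\nu$ is not in $[\Delta,Q-2-\Delta]$. By property
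\ref{p:comp} and (\ref{eq:band}), $X^\nu$ does not occur in $f_lf'_l$.
\end{IEEEproof}

Note that $m$ is odd. Let $\langle a\rangle$ denote the representative of
$a\in\Zm$ in $(-m/2,m/2)$.

\begin{lemma}\label{lem:dense}
Let $u$ be coprime to $m$, and suppose that
$-\varepsilon m/8\leq\langle ul\rangle<0$ for all $l\in P$. Then
$\mu_\theta(\cE(P))\geq\beta$ and $\mu_\theta(\cE'(P))\geq\beta$.
\end{lemma}
\begin{IEEEproof}
We treat $\cE(P)$; the other case is identical. Define $p$ by
$(1-p)^b=1-\theta$, so that $pb\leq2\theta$. Let $G\subseteq\Zm$ contain
each element independently with probability $p$. Let $Z$ be the set of
letters having a digit position in $G$. Then $Z$ is distributed as in the
definition of $\mu_\theta$. The random set $T^*=G+\{-3b,\ldots,3b\}$ contains
$T(Z)$, its distribution is invariant under translation, and
\[
\Ex|T^*|\leq7bpm\leq\varepsilon m/8.
\]

Put $s=\lfloor\varepsilon m/8\rfloor$ and $l_i=u^{-1}i\in\Zm$. Starting from
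$K$, set the components in $T^*$ to zero, and then the components
$l_0,l_1,\ldots,l_{m-1}$ in this order. We end with the zero space. By
property \ref{p:comp}, each component lowers the $\F_Q$-dimension by at most
$N$. When we reach $l_i$ with $i\geq s$, the components in
$T^*\cup(l_i+P)$ already vanish, because
$l_i+P\subseteq\{l_{i-s},\ldots,l_{i-1}\}$. By (\ref{eq:shift}),
\[
\dim_{\F_Q}K\leq N(|T^*|+s)+\sum_{i=s}^{m-1}|E(P\cup(T^*-l_i))|.
\]
Take expectations, and use (\ref{eq:W}), property \ref{p:dim} and translation
invariance. We obtain
\[
\Ex|E(P\cup T(Z))|\geq\Ex|E(P\cup T^*)|\geq\varepsilon N/2.
\]
Each word has at most $\lceil N/|A|^r\rceil\leq2N/|A|^r$ preimages in
$\{0,\ldots,N-1\}$. So a uniform $w$ lies in $\word(E(P\cup T(Z)))$ with
probability at least $\varepsilon/4=\beta$. In that event
$[w,Z]\subseteq\cE(P)$.
\end{IEEEproof}

It remains to choose $P$ and $P'$ so that both lemmas apply. We dilate
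the relevant part of $\Zm$ into a short interval, as in the rectification
method of additive number theory \cite{bilu98}, and split it by sign. This
is where the prime factors of $m$ matter.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
We construct sets $\{0\}=J_0\subseteq\cdots\subseteq J_L$ and integers
$u_0,\ldots,u_L$ such that
\begin{equation}
1\leq u_j\leq D_0/D_j,\qquad
|\langle u_jl\rangle|\leq m/D_j\ \ (l\in T(J_j)).
\label{eq:inv}
\end{equation}
By (\ref{eq:b}) we can take $u_0=1$. Given (\ref{eq:inv}), put
\begin{align*}
P_j&=\{l\in T(J_j)\mid\langle u_jl\rangle<0\},\\
P'_j&=\{l\in T(J_j)\mid\langle u_jl\rangle>0\}.
\end{align*}
Since $u_j\leq D$, it is coprime to $m$. Hence
\begin{equation}
T(J_j)=P_j\cup P'_j\cup\{0\}.\label{eq:cover}
\end{equation}
As $D_j\geq8/\varepsilon$, Lemma \ref{lem:dense} with $u=u_j$ and with
$u=-u_j$ gives
\begin{equation}
\mu_\theta(\cE(P_j))\geq\beta,\qquad\mu_\theta(\cE'(P'_j))\geq\beta.
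\label{eq:both}
\end{equation}

To pass from $j-1$ to $j$, let $S_j$ be the set given by Lemma
\ref{lem:boost} for $\cE(P_{j-1})$, and put $J_j=J_{j-1}\cup S_j$.
Proposition \ref{prop:dir} gives an integer
$1\leq v\leq(2D_j)^\kappa\leq D_{j-1}/D_j$ such that
$|\langle vu_{j-1}ib\rangle|\leq m/(2D_j)$ for all $i\in S_j$. Put
$u_j=vu_{j-1}$, so that $u_j\leq D_0/D_j$. For $l\in T(S_j)$,
(\ref{eq:b}) gives
\[
|\langle u_jl\rangle|\leq m/(2D_j)+2bD_0/D_j\leq m/D_j.
\]
For $l\in T(J_{j-1})$ we have
$|v\langle u_{j-1}l\rangle|\leq m/D_j<m/2$, so that
$\langle u_jl\rangle=v\langle u_{j-1}l\rangle$. This proves (\ref{eq:inv}).
It also shows that signs are preserved, so $P_{j-1}\subseteq P_j$.

By Proposition \ref{prop:sun} there are $1\leq j_0<j_1<\cdots<j_h\leq L$
such that any two of the sets $S_{j_a}$ have the same intersection $S^*$.
Then $S^*\subseteq S_{j_0}\subseteq J_{j_0}$, and the sets
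$Y_a=S_{j_a}\setminus S^*$, $1\leq a\leq h$, are pairwise disjoint. Write
$\cE'=\cE'(P'_{j_0})$. With $w$ and $Z$ as in the definition of $\mu_\theta$,
the random variable
\[
\xi=\frac1h\sum_{a=1}^h\theta^{-|Y_a|}\,\mathbf{1}\{Y_a\subseteq Z\}
\]
has mean $1$ and variance at most $\theta^{-\kappa}/h\leq\beta^2/4$. By
(\ref{eq:both}),
\begin{align*}
\frac1h\sum_{a=1}^h\Pr\bigl([w,Y_a]\subseteq\cE'\bigr)
&\geq\Ex\bigl[\xi\,\mathbf{1}\{[w,Z]\subseteq\cE'\}\bigr]\\
&\geq\beta-\Ex|\xi-1|\ \geq\ \beta/2.
\end{align*}
Fix $a$ with $\Pr([w,Y_a]\subseteq\cE')\geq\beta/2$. By the choice of
$S_{j_a}$, the subcube $[w,S_{j_a}]$ meets
$\cE(P_{j_a-1})\subseteq\cE(P_{j_0})$ with probability at least $1-\beta/4$.
Hence some $w$ has both properties.

Choose $w_1\in[w,S_{j_a}]\cap\cE(P_{j_0})$. Let $w_2$ agree with $w_1$ on
$Y_a$ and with $w$ elsewhere. Then $w_2\in[w,Y_a]\subseteq\cE'(P'_{j_0})$,
and $w_1$ agrees with $w_2$ outside $S^*\subseteq J_{j_0}$. By
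(\ref{eq:cover}) this contradicts Lemma \ref{lem:sep}.
\end{IEEEproof}

\section{Conclusion}
We proved that Reed-Solomon codes of nearly full length over extensions
of large prime degree are almost transversal to all products of subspaces
over the base field. This gives, over every fixed finite field, explicit
linear ramp schemes that attain the optimal asymptotic RGHW at every
positive leakage rate. The constant $D$ grows very rapidly as
$\varepsilon\rightarrow0$, so the result is purely asymptotic. We leave
open whether explicit codes can approach the Singleton bound already for
$t=n^{1-\Omega(1)}$, or for large constant $t$ as random codes do.

\begin{thebibliography}{99}
\bibitem{bilu98}
Y.~F. Bilu, V.~F. Lev, and I.~Z. Ruzsa, ``Rectification principles in
additive number theory,'' \emph{Discrete Comput. Geom.}, vol.~19, 1998.

\bibitem{blakley85}
G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in
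\emph{Proc. CRYPTO '84}, 1985.

\bibitem{chen07}
H.~Chen, R.~Cramer, S.~Goldwasser, R.~de~Haan, and V.~Vaikuntanathan,
``Secure computation from random error correcting codes,'' in
\emph{Proc. EUROCRYPT}, 2007.

\bibitem{cheraghchi12}
M.~Cheraghchi, F.~Didier, and A.~Shokrollahi, ``Invertible extractors and
wiretap protocols,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, 2012.

\bibitem{ding14}
Y.~Ding, L.~Jin, and C.~Xing, ``Erasure list-decodable codes from random
and algebraic geometry codes,'' arXiv:1401.2716.

\bibitem{erdos60}
P.~Erd\H{o}s and R.~Rado, ``Intersection theorems for systems of sets,''
\emph{J. London Math. Soc.}, vol.~35, 1960.

\bibitem{feng93}
G.-L. Feng and T.~R.~N. Rao, ``Decoding algebraic-geometric codes up to the
designed minimum distance,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, 1993.

\bibitem{friedgut99}
E.~Friedgut, ``Sharp thresholds of graph properties, and the $k$-sat
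problem,'' with an appendix by J.~Bourgain, \emph{J. Amer. Math. Soc.},
vol.~12, 1999.

\bibitem{geil}
O.~Geil, S.~Martin, U.~Mart\'inez-Pe\~nas, R.~Matsumoto, and D.~Ruano,
``On asymptotically good ramp secret sharing schemes,'' arXiv:1502.05507.

\bibitem{guruswami03}
V.~Guruswami, ``List decoding from erasures: Bounds and code
constructions,'' \emph{IEEE Trans. Inform. Theory}, vol.~49, 2003.

\bibitem{guruswami06}
V.~Guruswami and A.~Rudra, ``Limits to list decoding Reed-Solomon codes,''
\emph{IEEE Trans. Inform. Theory}, vol.~52, 2006.

\bibitem{guruswami17}
V.~Guruswami and M.~Wootters, ``Repairing Reed-Solomon codes,''
\emph{IEEE Trans. Inform. Theory}, vol.~63, 2017.

\bibitem{hatami12}
H.~Hatami, ``A structure theorem for Boolean functions with small total
influences,'' \emph{Ann. of Math.}, vol.~176, 2012.

\bibitem{kudekar17}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu,
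and R.~Urbanke, ``Reed-Muller codes achieve capacity on erasure channels,''
arXiv:1601.04689.

\bibitem{kurihara12}
J.~Kurihara, T.~Uyematsu, and R.~Matsumoto, ``Secret sharing schemes based
on linear codes can be precisely characterized by the relative generalized
Hamming weight,'' \emph{IEICE Trans. Fundamentals}, vol.~E95-A, 2012.

\bibitem{lin19}
F.~Lin, M.~Cheraghchi, V.~Guruswami, R.~Safavi-Naini, and H.~Wang,
``Secret sharing with binary shares,'' arXiv:1808.02974.

\bibitem{luo05}
Y.~Luo, C.~Mitrpant, A.~J. Han~Vinck, and K.~Chen, ``Some new characters on
the wire-tap channel of type II,'' \emph{IEEE Trans. Inform. Theory},
vol.~51, 2005.

\bibitem{matsumoto14}
R.~Matsumoto, ``New asymptotic metrics for relative generalized Hamming
weight,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{odonnell14}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University
Press, 2014.

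\bibitem{tsfasman95}
M.~A. Tsfasman and S.~G. Vl\u{a}du\c{t}, ``Geometric approach to higher
weights,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, 1995.

\bibitem{yuan26}
C.~Yuan and R.~Zhu, ``Constructing binary linear codes beyond the
Gilbert-Varshamov bound in subexponential time,'' arXiv:2612.33935.
\end{thebibliography}

\end{document}
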